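# Reliability of Paley-Wiener Confidence Bands: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Horváth and Csáji showed that their simultaneous confidence band for a band-limited regression function has reliability at least $1-\alpha-\beta$ at every sample size. We give a short and complete proof, for the same band and under the same assumptions. For noise-free outputs, the constraint defining the band, once written without a matrix inverse, follows from the Cauchy-Schwarz inequality. For noisy outputs, the band contains the noise-free one whenever the confidence ellipsoid contains the true outputs. The coverage of this ellipsoid, previously imported from the theory of gradient perturbations, is proved directly. The argument needs no minimum norm interpolation, ideal representations or tie-breaking, and it yields the slightly better bound $(1-\alpha)(1-\beta)$.

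**Keywords:** simultaneous confidence bands, finite-sample guarantees, Paley-Wiener spaces, exchangeability

**AMS subject classification:** 62G15, 46E22, 62G09

## 1 Introduction

A simultaneous confidence band should enclose the whole graph of a regression function with a prescribed probability. Extending [2, 3], Horváth and Csáji [1] built such bands for band-limited functions sampled from a known input distribution. This paper simplifies the proof of their main result, [1, Theorem 2].

The data are $y_j=f_*(x_j)+\varepsilon_j$ for $j=1,\dots,n$, with $x_j\in\mathbb R^m$ and $y_j\in\mathbb R$. We write $y$ and $\varepsilon$ for the vectors of outputs and noises. A band $I$ assigns data-dependent endpoints $I_1(x),I_2(x)$ to each input $x$, and its *reliability* is

$$\nu(I)\doteq\mathbb P\big(I_1(x)\le f_*(x)\le I_2(x)\ \text{ for }\mathbb P_X\text{-a.e. }x\in\mathbb R^m\big).$$

**Definition 1.** *For $\eta>0$, the Paley-Wiener space $\mathcal H$ consists of the continuous functions in $\mathcal L^2(\mathbb R^m)$ whose Fourier transform vanishes outside $[-\eta,\eta]^m$. It carries the $\mathcal L^2$ inner product.*

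Every $f\in\mathcal H$ has the reproducing property $f(u)=\langle f,k(\cdot,u)\rangle$, where

$$k(u,v)\doteq(2\pi)^{-m}\int_{[-\eta,\eta]^m}e^{\mathrm i\,\omega^{\mathrm T}(u-v)}\,\mathrm d\omega=\prod_{l=1}^m\frac{\sin(\eta(u_l-v_l))}{\pi(u_l-v_l)}.$$

Exponentials with distinct frequencies are linearly independent on a cube, so Gram matrices of distinct points are invertible. We need this only for the formulas of [1, 3] to be defined.

The assumptions are those of [1].

**A1.** *The pairs $(x_j,y_j)$ are i.i.d., and the outputs are square-integrable.*

**A2.** *The vector $\varepsilon$ is centered and independent of the inputs. Its law is preserved by each element of a compact group $\mathcal G$ of $n\times n$ matrices.*

**A3.** *The inputs have a known, everywhere positive density $h_*$.*

**A4.** *We have $f_*\in\mathcal H$, and $f_*^2\le\rho\,h_*$ everywhere, for a given constant $\rho>0$.*

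Besides Hoeffding's inequality, the proof in [1] has three components:

1. The existence, form and norm of minimum norm interpolants.
2. A joint probability bound for a confidence ellipsoid and the norm of $f_*$, after which the interpolation argument is repeated for noisy data.
3. The coverage of the kernel gradient perturbation (KGP) ellipsoid. This rests on ideal representations, an exact coverage theorem with random tie-breaking [4, Theorem 2], a uniform ordering theorem [5, Theorem 2.17], and an outer approximation [6].

The recent account [7, Theorem 4] follows the same plan and takes the third component as an assumption. We replace the first component by one inequality, the second by a set inclusion, and the third by a count among exchangeable numbers.

The tools are classical, and our contribution is the shorter route. Lemma 1 is the norm bound of [1], that is, Hoeffding's inequality [8], and we include its textbook proof [9, Lemma 2.2]. Theorem 1 uses the easy half of the standard membership criterion for reproducing kernel spaces [10, Theorem 3.11]. Gamboa and Roustant [11] also use Cauchy-Schwarz, for a different, noise-free band. The exchangeability argument in Lemma 2 comes from randomization tests [12, 13]. None of these results is assumed in the proofs.

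## 2 Noise-Free Outputs

Fix $\alpha\in(0,1)$ and $1\le d\le n$, and let $z^*\doteq(f_*(x_1),\dots,f_*(x_d))^{\mathrm T}$. In this section we treat $z^*$ as observed. The noise-free setting of [1] is the case $d=n$. For $z\in\mathbb R^d$, put

$$\kappa(z)\doteq\frac1d\sum_{j=1}^d\frac{z_j^2}{h_*(x_j)}+t,\qquad t\doteq\rho\sqrt{\frac{\ln(1/\alpha)}{2d}}.$$

**Lemma 1.** *Under A1, A3 and A4, the event $E\doteq\{\|f_*\|_{\mathcal H}^2\le\kappa(z^*)\}$, which depends only on the inputs, has probability at least $1-\alpha$.*

*Proof.* The variables $w_j\doteq f_*^2(x_j)/h_*(x_j)$ are i.i.d. in $[0,\rho]$, with mean $\mu\doteq\int f_*^2=\|f_*\|_{\mathcal H}^2$. Let $\psi(s)\doteq\ln\mathbb E\,e^{s(\mu-w_1)}$, so that $\psi(0)=\psi'(0)=0$. The derivative $\psi''(s)$ is the variance of $w_1$ after its law is reweighted in proportion to $e^{-sw_1}$. It is at most $\rho^2/4$, because $|w_1-\rho/2|\le\rho/2$. Hence $\psi(s)\le s^2\rho^2/8$, and Markov's inequality with $s=4t/\rho^2$ gives

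$$\mathbb P(E^c)=\mathbb P\Big(\sum_{j=1}^d(\mu-w_j)>dt\Big)\le e^{d(\psi(s)-st)}\le e^{-2dt^2/\rho^2}=\alpha.\qquad\square$$

For a query input $x_0$, let $K_0\doteq[k(x_j,x_l)]_{j,l=0}^d$. The bands of [1] are defined by constraints $v^{\mathrm T}K_0^{-1}v\le c$ on $v=(z_0,z_1,\dots,z_d)^{\mathrm T}$, with $c>0$. We write such a constraint as

$$(a^{\mathrm T}v)^2\le c\;a^{\mathrm T}K_0\,a\qquad\text{for all }a\in\mathbb R^{d+1}.\tag{1}$$

The two forms agree whenever $K_0$ is invertible, since $(a^{\mathrm T}v)^2\le(v^{\mathrm T}K_0^{-1}v)(a^{\mathrm T}K_0a)$, with equality at $a=K_0^{-1}v$. Form (1) also makes sense when $x_0$ is one of $x_1,\dots,x_d$.

Given $z=(z_1,\dots,z_d)^{\mathrm T}$, let $J(x_0,z,c)$ be the set of $z_0$ satisfying (1), and let $J(x_0,z,\infty)\doteq\mathbb R$. This set grows with $c$. The endpoints of the noise-free band at $x_0$ are the infimum and supremum of $J(x_0,z^*,\kappa(z^*))$.

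**Theorem 1.** *Assume A1, A3 and A4. On the event $E$, we have $f_*(x_0)\in J(x_0,z^*,\kappa(z^*))$ for every $x_0\in\mathbb R^m$. In particular, the noise-free band satisfies $\nu(I)\ge1-\alpha$.*

*Proof.* Let $v=(f_*(x_0),\dots,f_*(x_d))^{\mathrm T}$. On $E$, the reproducing property and the Cauchy-Schwarz inequality give, for every $a$,

$$(a^{\mathrm T}v)^2=\Big\langle f_*,\sum_{j=0}^d a_j\,k(\cdot,x_j)\Big\rangle^2\le\|f_*\|_{\mathcal H}^2\;a^{\mathrm T}K_0a\le\kappa(z^*)\;a^{\mathrm T}K_0a.\qquad\square$$

## 3 Noisy Outputs

With noise, $z^*$ is unknown and is replaced by a confidence set $\mathcal Z\subseteq\mathbb R^d$. The endpoints of the band at $x_0$ are the infimum and supremum of

$$\bigcup_{z\in\mathcal Z}J(x_0,z,\tau),\qquad\text{where }\ \tau\doteq\sup_{z\in\mathcal Z}\kappa(z).\tag{2}$$

The interval is empty if this union is empty. These are exactly the optimization problems (2) and (3) of [1].

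The set $\mathcal Z$ used in [1] is the KGP ellipsoid of [3, Sections 5 and 6.1], which we now define. Let $K_1\doteq[k(x_j,x_l)]_{j\le n,\,l\le d}$, let $K_2$ be its top $d\times d$ block, and fix $\lambda\ge0$. We work with function values $z=K_2\theta$ in place of the kernel coefficients $\theta$ of [3]. Put

$$B\doteq K_1K_2^{-1},\qquad R\doteq B^{\mathrm T}B+\lambda K_2^{-1},\qquad T(z,u)\doteq\big\|R^{-1/2}(B^{\mathrm T}u-\lambda K_2^{-1}z)\big\|^2 .$$

The method perturbs only the first $d$ residuals. Accordingly, let $\mathcal G_d$ be the compact subgroup of $\mathcal G$ formed by its elements of the shape $\operatorname{diag}(G',\mathrm{Id}_{n-d})$.

Given $\beta\in(0,1)$, choose integers $0<q<M$ with $q/M\le\beta$. Let $G_0$ be the identity. Draw $G_1,\dots,G_{M-1}$ from the uniform (Haar) distribution on $\mathcal G_d$, independently of each other and of the sample. Define

$$S_i(z)\doteq T\big(z,G_i(y-Bz)\big),\qquad\gamma_i\doteq\sup\{S_i(z):S_0(z)\le S_i(z)\}.$$

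With $\gamma$ denoting the $q$th largest of $\gamma_1,\dots,\gamma_{M-1}$, the ellipsoid is

$$\mathcal Z\doteq\{z\in\mathbb R^d:S_0(z)\le\gamma\}.\tag{3}$$

Here $S_0(z)=(z-\hat z)^{\mathrm T}R\,(z-\hat z)$ with $\hat z\doteq R^{-1}B^{\mathrm T}y$. As in [6], we keep $S_0$ and $\gamma$ on the same scale. Dividing only $S_0$ by $n$, as a literal reading of [3] would, enlarges $\mathcal Z$ and preserves both results below.

**Lemma 2.** *Under A1, A2 and A3, the ellipsoid (3) satisfies $\mathbb P(z^*\in\mathcal Z\mid x_1,\dots,x_n)\ge1-\beta$ almost surely.*

*Proof.* Condition on the inputs. The top block of $B$ is the identity, so $r\doteq y-Bz^*$ equals $\varepsilon$ plus a constant vector whose first $d$ entries vanish. The group $\mathcal G_d$ fixes that vector, hence it preserves the law of $r$.

Let $U$ be one more independent uniform element of $\mathcal G_d$. Then $(G_ir)_{i=0}^{M-1}$ has the same law as $(G_iUr)_{i=0}^{M-1}$. The matrices $U,G_1U,\dots,G_{M-1}U$ are i.i.d. uniform, as conditioning on $U$ shows, and they are independent of $r$. Therefore the numbers $s_i\doteq S_i(z^*)=T(z^*,G_ir)$, $0\le i<M$, are exchangeable.

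Let $\sigma$ be the $(q+1)$th largest of them. At most $q$ of them exceed $\sigma$, so $\mathbb P(s_0>\sigma)\le q/M\le\beta$ by exchangeability. If $s_0\le\sigma$, then at least $q$ indices $i\ge1$ have $s_i\ge s_0$. For each of these, $z^*$ is feasible in the definition of $\gamma_i$, so $\gamma_i\ge s_0$. Thus $\gamma\ge s_0$, which means $z^*\in\mathcal Z$. $\square$

**Theorem 2.** *Assume A1–A4, and let $\alpha,\beta\in(0,1)$ and $1\le d\le n$. The band (2) built on the ellipsoid (3) satisfies*

$$\nu(I)\ge(1-\alpha)(1-\beta)\ge1-\alpha-\beta.$$

*For any other random set with $\mathbb P(z^*\in\mathcal Z)\ge1-\beta$, it satisfies $\nu(I)\ge1-\alpha-\beta$. Both bounds hold even if coverage is required at every $x_0\in\mathbb R^m$.*

*Proof.* If $z^*\in\mathcal Z$, then $\tau\ge\kappa(z^*)$, so the union in (2) contains $J(x_0,z^*,\kappa(z^*))$ for every $x_0$. By Theorem 1, the band therefore covers $f_*$ everywhere on the event $E\cap\{z^*\in\mathcal Z\}$. This event has probability at least $1-\alpha-\beta$ by Lemma 1 and the union bound. For the ellipsoid (3), Lemma 2 gives the lower bound $(1-\beta)\,\mathbb P(E)\ge(1-\alpha)(1-\beta)$, because $E$ depends only on the inputs. $\square$

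## 4 Examples

The proof is complete, and the two examples below only clarify its scope. The first shows that the concentration step cannot be avoided: the noise-free guarantee itself implies Hoeffding's inequality for i.i.d. variables.

**Example 1.** Let $Q$ be any law on $(0,\rho]$, with mean $\mu$, and let $f_*$ be a multiple of $k(\cdot,0)$ with $\|f_*\|_{\mathcal H}^2=\mu$. The probability measure $f_*^2(x)\,\mathrm dx/\mu$ has no atoms, so some measurable $w:\mathbb R^m\to(0,\rho]$ carries it to $u\,Q(\mathrm du)/\mu$. Set $h_*\doteq f_*^2/w$, except that $h_*\doteq1$ on the null set where $f_*$ vanishes. Then $\int_{\{w\in C\}}h_*=Q(C)$ for every Borel set $C$. Hence $h_*$ is a density satisfying A3 and A4, and the variables $w_j$ of Lemma 1 have law $Q$.

We have $f_*^2(0)=\mu\,k(0,0)$. Outside $E$, continuity thus gives $f_*^2(x_0)>\kappa(z^*)\,k(x_0,x_0)$ for all $x_0$ near $0$. On the other hand, (1) with $a=(1,0,\dots,0)^{\mathrm T}$ shows that every point $z_0$ of the noise-free interval has $z_0^2\le\kappa(z^*)\,k(x_0,x_0)$. So $\nu(I)=\mathbb P(E)$, and the statement $\nu(I)\ge1-\alpha$ is Hoeffding's inequality for $Q$.

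The second example shows why it is useful that Theorem 2 allows sets other than (3).

**Example 2.** Suppose that the block $G'$ of $G_i$ fixes a vector $u\ne0$. On the line $z=(y_1,\dots,y_d)^{\mathrm T}-cu$, $c\in\mathbb R$, the matrix $G_i$ fixes $y-Bz$, so $S_i(z)=S_0(z)$. Since $S_0$ is unbounded on this line, $\gamma_i=\infty$.

Every permutation fixes $u=(1,\dots,1)^{\mathrm T}$. Permuting only the first $d$ residuals, as described in [3], therefore gives $\mathcal Z=\mathbb R^d$ and a band that is valid but infinitely wide. The boundedness of the related sign-perturbed sums regions is studied in [14].
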